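\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{On the Largest Radius of Majority Decoding of LDPC Codes over GF(q)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many worst-case errors the sequential majority (symbol-flipping) algorithm can correct. For every $q$ and every $\rho<(q-1)/(2q)$ we prove that there are LDPC codes over $GF(q)$ of positive rate on which it corrects any $\rho N$ errors with complexity $O(N\log N)$. By the Plotkin bound this limit cannot be raised for any codes of positive rate and any decoder. As the rate $R$ tends to zero, the radius is within $O(R)$ of half the Gilbert--Varshamov distance. A lower bound on the radius is given for every $R<1/2$. The algorithm is not modified. The parity-check matrices are irregular, have large constant row and column weights, and contain redundant and repeated rows. The order of their columns is part of the construction.
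\end{abstract}

\section{Introduction}

The subject of this paper is the majority decoding of LDPC codes \cite{G,T} over $\F_q$. The decoder visits the symbols one by one and changes a symbol whenever this reduces the number of unsatisfied checks. For $q=2$ it is the bit-flipping algorithm. It is known to correct any $\rho N$ errors in suitable codes of length $N$, for some constant $\rho>0$. This was proved in \cite{ZP,SS} for binary codes and in \cite{FZ10} for non-binary ones.

Much work has gone into the value of $\rho$. Multiple thresholds were introduced for this purpose by Kovalev \cite{K} and carried over to $\F_q$ by Frolov and Zyablov \cite{FZ15}. Small degrees and generalized LDPC codes are treated in \cite{B08,B25}. The resulting radii are small: the largest one tabulated in \cite{FZ15} is $0.0099$, for $q=64$ and rate $1/8$. With redundant checks, bit flipping reaches half the minimum distance of simplex and finite geometry codes \cite{Z}, but there either the rate or the relative distance vanishes. Large radii at positive rate are known for other decoders, built for concatenated codes \cite{GI04,GI05,HRW}. So it is natural to ask whether a small radius is the price of the majority rule itself.

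We show that it is not, provided that the parity-check matrix may be irregular and may have redundant and repeated rows. Let $\delta_{GV}(R)$ be the relative Gilbert--Varshamov (GV) distance. For all sufficiently small rates $R$ we obtain LDPC codes on which the sequential single threshold algorithm of \cite{FZ10,FZ15} realizes any relative radius below
\[
\frac{1-R}{2}\,\delta_{GV}\!\left(\frac{R}{1-R}\right)=\frac{\delta_{GV}(R)}{2}-O(R).
\]
It follows that the supremum of the radius of majority decoding over LDPC codes of positive rate is exactly $(q-1)/(2q)$. For bit flipping it is $1/4$. We also get a bound for every $R<1/2$, which gives $0.25$ for $q=64$ and $R=1/8$. These are existence results for specially designed codes, and they do not concern the regular random ensemble.

The proof has two parts. In Section~\ref{sec:local} we build sparse encoders for which almost every message symbol can be recovered from a constant number of received symbols. At low rates this works up to half the GV distance. The codes combine the expander construction of \cite{AEL} with the random concatenation of \cite{Th}. List decoding was used to reach half the distance of such concatenations in \cite{GI04,HRW}. The new point is a decoder with a constant number of local rounds.

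In Section~\ref{sec:majority} we show that any such local decoder can be replaced by the majority algorithm. We start from the observation of Rudolph and Robbins \cite{RR} that a decoding rule for one symbol can be written as a weighted majority of parity checks. This alone is not enough, since every check also votes on all its other symbols. The main step is a second system of checks. It has almost no influence until the message is nearly correct, and from then on it outvotes the first system.

\section{Preliminaries}

The field $\F_q$ is fixed, and $|\cdot|$ denotes the Hamming weight. A family of matrices is \emph{sparse} if its row and column weights are bounded by a constant. A family of LDPC codes is given by a sparse family of parity-check matrices $\bH$, whose rows need not be independent or distinct. The rate is the dimension divided by the length, and $\bS=\bH\br$ is the syndrome of a word $\br$.

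Algorithm~1 is the algorithm of \cite{FZ10,FZ15} with threshold zero. The message from a check to a symbol $r_i$ is the element of $\F_q$ that must be added to $r_i$ to satisfy the check. Thus a symbol is changed only if this reduces $|\bS|$, and after its visit it has a value that minimizes $|\bS|$. Ties are broken arbitrarily. One pass over all symbols is an \emph{iteration}.

\begin{algorithm}
\caption{Majority decoding}
\begin{algorithmic}
\State {\bf Input:} received word $\br$
\Repeat
\For{$i=1,\ldots,N$}
\State $v\gets$ a most frequent non-zero message to $r_i$
\State $a\gets$ number of messages equal to $v$ ($0$ if none)
\State $z\gets$ number of messages equal to $0$
\State {\bf if} $a>z$ {\bf then} $r_i\gets r_i+v$
\EndFor
\Until{no symbol was changed}
\State {\bf Output:} $\br$
\end{algorithmic}
\end{algorithm}

Put $\delta_q=1-1/q$. Let $h$ be the $q$-ary entropy function on $[0,\delta_q]$, extended by $h(x)=1$ for $x>\delta_q$. It is concave and non-decreasing, and $h(\delta_{GV}(R))=1-R$. A uniform vector of $\F_q^n$ has weight at most $xn$ with probability at most $q^{-(1-h(x))n}$.

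We use two standard kinds of expanders.
\begin{itemize}
\item For every $\lambda>0$ there is $D$ such that on every sufficiently large number of vertices there is a simple $D$-regular graph whose normalized adjacency matrix has all eigenvalues but one in $[-\lambda,\lambda]$ \cite{F}. We call it a \emph{$\lambda$-expander}.
\item For all $\gamma,\epsilon>0$ there are $\ell$, $\alpha>0$ and a sparse family of $0/1$ matrices $\bP$, one for each large $K$, as follows. The matrix has $K$ columns of weight $\ell$ and at most $\gamma K$ rows, and any $j\le\alpha K$ columns meet at least $(1-\epsilon)\ell j$ rows \cite{SS,CRVW}.
\end{itemize}

For a set $X$ of columns of $\bP$, let $X^*$ be the set of all $j$ such that at least $\ell/2$ checks of $j$ contain an element of $X\setminus\{j\}$. The next lemma is the usual argument of \cite{SS}.

\begin{lemma}\label{lem:exp}
Let $\epsilon<1/8$ and $|X|\le\alpha K/2$. Then $|X^*|\le8\epsilon|X|$, and $|\bP\bx|\ge\ell|X|/2$ for every $\bx$ with support $X$.
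\end{lemma}
\begin{IEEEproof}
If $|Z|\le\alpha K$, then at most $2\epsilon\ell|Z|$ edges lead from $Z$ to checks that contain two or more elements of $Z$. Taking $Z=X$ gives the second claim. Taking $Z=X\cup Y$, where $Y\subseteq X^*$ and $|Y|\le|X|$, gives $\ell|Y|/2\le4\epsilon\ell|X|$. For non-empty $X$ this excludes $|Y|=|X|$, so we may take $Y=X^*$. For empty $X$ the set $X^*$ is empty.
\end{IEEEproof}

\section{Local decoding algorithm}\label{sec:local}

A family of maps is \emph{local} if each output symbol depends on a bounded number of input symbols and each input symbol is used by a bounded number of output symbols. Consider an infinite sparse family of $n\times K$ matrices $\bG$ with a fixed ratio $K/n=R_0$. A \emph{$(\rho,\eta)$-local decoder} for it is a local family of maps $g:\F_q^n\to\F_q^K$ such that
\[
|g(\bG\bx+\be)-\bx|\le\eta K\quad\text{for all }\bx\in\F_q^K,\ |\be|\le\rho n.
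\]

For $0<\rho<\delta_q/2$ define
\begin{align*}
\Theta(a,\rho)&=\min_{0\le\beta\le1}\big[a(1-\beta)+\beta(1-h(2\rho/\beta))\big],\\
R_L(\rho)&=\sup_{\rho<\tau<\delta_q}\min\big\{a_\tau(1-\rho/\tau),\ \Theta(a_\tau,\rho)\big\},
\end{align*}
where $a_\tau=1-h(\tau)$ and the bracket equals $a$ at $\beta=0$. We shall construct local decoders at all rates below $R_L(\rho)$.

Fix a rational $R_0$ with $0<R_0<R_L(\rho)$. By continuity there are $\tau$, a rational $R_1$ with $0<R_1<1-h(\tau)$, and $\varepsilon\in(0,1)$ such that, with $R_2=R_0/R_1$ and $\rho_+=\rho+\varepsilon$,
\begin{equation}\label{eq:par}
R_2+\varepsilon\le1-\rho_+/\tau,\qquad R_0+\varepsilon\le\Theta(R_1,\rho_+).
\end{equation}

Take the bipartite double cover of a $D$-regular $\lambda$-expander. It has $B$ \emph{outer} nodes $u$ and $B$ \emph{inner} nodes $v$. Every edge carries an element of $\F_q^b$, where $b$ is such that $R_2Db$ and $n_0=Db/R_1$ are integers. An outer node $u$ has a matrix $\bH_u$ of size $(1-R_2)Db\times Db$. An inner node $v$ has a matrix $\bG_v$ of size $n_0\times Db$. These matrices are chosen uniformly and independently.

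Suppose that all $\bH_u$ have full rank. Each outer node linearly encodes its own $R_2Db$ message symbols into a word $\bc^u\in\ker\bH_u$ and puts the $D$ components $\bc^u_v$ on its edges. Each inner node applies $\bG_v$ to the vector on its edges and transmits the result. For fixed $D$ and $b$ this is a sparse encoder with $n=n_0B$ and $K/n=R_0$.

The following lemma uses the argument of \cite{ZP81}.

\begin{lemma}\label{lem:list}
There are $L_1$ and $L$, independent of $D$, such that for every $D$ and all large $b$ each of the following properties holds at a given node with probability at least $1/2$.
\begin{itemize}
\item For every $\br$, at most $L_1$ vectors $\bz$ satisfy $|\bG_v\bz-\br|\le\tau n_0$.
\item The matrix $\bH_u$ has full rank. For any sets $Y_v\subseteq\F_q^b$ of size at most $L_1$, at most $L$ words $\bc\in\ker\bH_u$ have $\bc_v\in Y_v$ for at least $(R_2+\varepsilon)D$ neighbors $v$.
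\end{itemize}
\end{lemma}
\begin{IEEEproof}
A set of more than $q^j$ vectors contains $j$ independent ones. Let $j_1=\lceil2/(1-h(\tau)-R_1)\rceil$. The expected number of choices of $\br$ and $j_1$ independent vectors $\bz$ as above is at most $q^{n_0(1-j_1(1-h(\tau)-R_1))}\le q^{-n_0}$. So we take $L_1=q^{j_1}$.

Let $j_2=\lceil2L_1/\varepsilon\rceil$. We may assume that all $Y_v$ have size $L_1$. The expected number of choices of these sets and $j_2$ independent words $\bc$ as above is at most
\[
q^{L_1Db}\big((L_1+1)^Dq^{(1-R_2-\varepsilon)Db}q^{-(1-R_2)Db}\big)^{j_2}.
\]
This tends to zero as $b$ grows, and so does the probability that $\bH_u$ is not of full rank. We take $L=q^{j_2}$.
\end{IEEEproof}

The decoder is Algorithm~2, with parameters $\nu>0$ and $T$. After round $t$ the outer node $u$ holds a list $X_u^t$. Let $\br_v$ be the block received at $v$. For an edge $uv$ and $\sigma\in\F_q^b$ define
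\[
\cost^t_{uv}(\sigma)=\min_{\bz}|\bG_v\bz-\br_v|/n_0.
\]
The minimum is over all $\bz$ such that $\bz_u=\sigma$ and $\bz_{u'}\in\{\bc_v:\bc\in X^t_{u'}\}$ for all but at most $\nu D$ neighbors $u'$ of $v$. If there is no such $\bz$, the cost is $1$.

\begin{algorithm}
\caption{Local decoding}
\begin{algorithmic}
\State {\bf Input:} received blocks $\br_v$
\State $X_u^0\gets\ker\bH_u$ for all $u$
\For{$t=0,\ldots,T$ and all $u$ in parallel}
\State $X_u^{t+1}\gets\{\bc\in X_u^t:\sum_v\cost^t_{uv}(\bc_v)\le\rho_+D\}$
\EndFor
\State {\bf Output:} for each $u$, the message of the first word of $X_u^{T+1}$ (zero if the list is empty)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local decoding]\label{th:local}
Let $0<\rho<\delta_q/2$, let $R_0$ be rational with $0<R_0<R_L(\rho)$, and let $0<\eta<1$. Then there is an infinite sparse family with $K/n=R_0$ that has a $(\rho,\eta)$-local decoder.
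\end{theorem}
\begin{IEEEproof}
Put $\nu=\varepsilon\eta/(8L)$ and $T=\lceil2L/\nu\rceil$. We then choose $\lambda$ small, which fixes $D$, and finally $b$ large. None of these depends on $B$, so Algorithm~2 is local. With probability at least $4^{-B}$ the properties of Lemma~\ref{lem:list} hold at all nodes. Assume this in Steps 1--3. Fix a message and an error vector of weight at most $\rho n$, and let $e_v$ be the fraction of errors in block $v$.

\emph{Step 1: the transmitted words survive.} Call $u$ \emph{typical} if the average of $e_v$ over its neighbors is at most $\rho+\varepsilon/2$. By the eigenvalue bound and Chebyshev's inequality, the fraction of other nodes is at most $4\lambda^2/\varepsilon^2$.

Let $p_t$ be the fraction of $u$ with $\bc^u\notin X_u^t$. At most $p_tB/\nu$ inner nodes have more than $\nu D$ such neighbors. At all other inner nodes $\cost_{uv}^t(\bc^u_v)\le e_v$. Hence a typical $u$ can lose $\bc^u$ only if more than $\varepsilon D/2$ of its neighbors are of the first kind. Thus $p_0=0$ and
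\[
p_{t+1}\le p_t+4\lambda^2/\varepsilon^2+2p_t/(\nu\varepsilon).
\]
Choose $\lambda$ so that this forces $p_{T+1}+4\lambda^2/\varepsilon^2\le\nu/2$.

\emph{Step 2: the lists stabilize.} By (\ref{eq:par}), a word of $X_u^1$ has cost at most $\tau$ on at least $(R_2+\varepsilon)D$ edges. So $|X_u^1|\le L$ by Lemma~\ref{lem:list}. The lists only shrink. Hence for some $t$ with $1\le t\le T$ at most $LB/T\le\nu B/2$ nodes have $X_u^{t+1}\ne X_u^t$. Fix this $t$. Call $u$ \emph{stable} if it is typical, $\bc^u\in X_u^{T+1}$ and $X_u^{t+1}=X_u^t$. At most $\nu B$ nodes are not stable.

A stable node with $|X_u^t|=1$ is decoded correctly. Since $\nu\le\eta/2$, it suffices to exclude that $\eta B/2$ or more stable nodes have $|X_u^t|>1$.

\emph{Step 3: consequences of a failure.} Suppose that this happens. For stable $u$, let $V_u$ be the span of $X_u^t-\bc^u$. Choose a basis $\bd^{u,i}=\bc^{u,i}-\bc^u$, $1\le i\le k_u$, with $\bc^{u,i}\in X_u^t$. For other $u$ put $V_u=0$ and $k_u=0$. Then
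\begin{equation}\label{eq:k}
k_u\le L,\qquad\sum_uk_u\ge\eta B/2.
\end{equation}
For an edge $uv$, let $I_{uv}$ be the set of $i$ such that $\bd_v^{u,i}$ is not in the span of $\bd_v^{u,1},\ldots,\bd_v^{u,i-1}$. Put
\begin{align*}
\beta_{u,i}&=|\{v:i\in I_{uv}\}|/D,\\
w_{uv,i}&=\cost^t_{uv}(\bc_v^{u,i})+e_v,\\
g_{uv}&=\textstyle\sum_{i\in I_{uv}}(1-h(w_{uv,i})).
\end{align*}
Stability gives $\sum_vw_{uv,i}\le2\rho_+D$. For each $v$ let $u(v)$ be a neighbor with the largest $g_{uv}$. A maximum is at least the average and $h$ is concave and non-decreasing, so
\begin{equation}\label{eq:gain}
\sum_vg_{u(v)v}\ge\sum_{u,i}\beta_{u,i}\big(1-h(2\rho_+/\beta_{u,i})\big).
\end{equation}

For each $v$ and each $i\in I_{u(v)v}$ with $w_{u(v)v,i}<1$, take a vector that attains the corresponding cost and subtract from it the true input of $\bG_v$. The resulting vectors $\bz^{v,i}$ have three properties.
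\begin{enumerate}
\item For fixed $v$ they are linearly independent, because their components $\bd_v^{u(v),i}$ are.
\item $|\bG_v\bz^{v,i}|\le w_{u(v)v,i}\,n_0$.
\item The component of $\bz^{v,i}$ on an edge $u'v$ lies in the projection of $V_{u'}$ to this edge, with at most $2L\nu DB$ exceptions over all $v$ and $i$.
\end{enumerate}
For the last one, note that each vector has at most $\nu D$ exceptions apart from the edges of non-stable nodes.

\emph{Step 4: the union bound.} A \emph{pattern} consists of the numbers $k_u$ and $w_{uv,i}$, the sets $I_{uv}$, the nodes $u(v)$ and the places of the exceptions, subject to (\ref{eq:k}) and (\ref{eq:gain}). Below, $C$ denotes constants independent of $b$ and $B$. Each $w_{uv,i}$ is a multiple of $1/n_0$ in $[0,2]$, so there are at most $(Cn_0^{LD})^B$ patterns.

Fix a pattern. A component $\bd_v^{u,i}$ has at most $q^b$ values if $i\in I_{uv}$, and otherwise at most $q^L$ values given the earlier ones. A component of $\bz^{v,i}$ has at most $q^L$ values unless it is an exception. So there are at most
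\[
C^B\,q^{Db(\sum_{u,i}\beta_{u,i}+2L\nu B)}
\]
choices of all the vectors. Fix a choice that is linearly independent at every node. The probability that all $\bd^{u,i}$ lie in $\ker\bH_u$ and that property 2 holds is at most
\[
q^{-(1-R_2)Db\sum_uk_u}\;q^{-n_0\sum_vg_{u(v)v}}.
\]
Here we used that terms with $w_{uv,i}\ge1$ contribute nothing to $g_{uv}$. Multiply the two bounds and use $Db=R_1n_0$ and (\ref{eq:gain}). A pair $(u,i)$ with $\beta_{u,i}=\beta$ contributes to the exponent
\[
n_0\big[R_0-R_1(1-\beta)-\beta(1-h(2\rho_+/\beta))\big]\le-\varepsilon n_0,
\]
by (\ref{eq:par}). The exceptions contribute at most $2L\nu n_0B=\varepsilon\eta n_0B/4$. By (\ref{eq:k}), the probability that such vectors exist for some pattern is at most
\[
\big(Cn_0^{LD}q^{-\varepsilon\eta n_0/4}\big)^B<4^{-B}
\]
for large $b$. This event does not refer to the message or the errors. So some choice of matrices avoids it and has the properties of Lemma~\ref{lem:list} at all nodes.
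\end{IEEEproof}

\section{Majority decoding with redundant checks}\label{sec:majority}

We now pass from an arbitrary local decoder to Algorithm~1. The auxiliary notation of the previous section is no longer in force. The code is
\[
\mathcal C=\{(\bx,\by):\ \bP\bx=0,\ \by=\bG\bx\}.
\]
It has length $N=K+n$, and the symbols of $\bx$ come first. Its parity-check matrix will consist of \emph{voting checks} and \emph{walk checks}.

The voting checks come from the following $q$-ary version of the idea of \cite{RR}.

\begin{lemma}\label{lem:vote}
Let $f$ be a local map with $|f(\bG\bx+\be)-\bx|\le\zeta K$ whenever $\bP\bx=0$ and $|\be|\le\rho n$. Then there is a sparse system of parity checks of $\mathcal C$, each containing exactly one symbol of $\bx$, with the following property. If $|\by|\le\rho n$, then for all but at most $4\zeta K$ indices $j$ the value $x_j=0$ satisfies more checks of the system than any other value of $x_j$.
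\end{lemma}
\begin{IEEEproof}
Let $f_j$ depend on the positions $Q_j$. For uniform $\bx'\in\ker\bP$ and uniform $\mu\in\F_q\setminus\{0\}$ consider
\[
\mu^{-1}\big(f_j(\mu\by+\bG\bx')-x'_j\big).
\]
Let $\bar f_j(\by)$ be the value that this variable takes with probability above $1/2$, if there is one. It depends only on the positions $Q_j$. A change of variables shows that
\begin{equation}\label{eq:equi}
\bar f_j(\mu\by+\bG\bx)=\mu\bar f_j(\by)+x_j
\end{equation}
for $\mu\ne0$ and $\bP\bx=0$, the two sides being defined simultaneously. If $|\by|\le\rho n$, then by Markov's inequality $\bar f_j(\by)=0$ for all but at most $2\zeta K$ indices.

We give checks only to the indices with $\bar f_j(0)=0$, which excludes at most $2\zeta K$ more. Fix such a $j$. By (\ref{eq:equi}), on $\mathcal C$ the symbol $x_j$ is determined by the positions $Q_j$ of $\by$. Hence it equals a linear form $l(\by)$ in these positions. Let $\sigma(\by)\in\F_q^p$ be the syndrome of these positions with respect to a full-rank parity-check matrix of the projection of $\mathcal C$ to them. By (\ref{eq:equi}),
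\[
\bar f_j(\by)=l(\by)+\varphi(\sigma(\by))
\]
for some function $\varphi$, which we set to zero where $\bar f_j$ is undefined. Moreover $\varphi(\mu t)=\mu\varphi(t)$ for all $\mu\in\F_q$.

For every pair $a,t\in\F_q^p$ with $\langle a,t\rangle=\varphi(t)$ include the check
\[
x_j=l(\by)+\langle a,\sigma(\by)\rangle.
\]
These checks hold on $\mathcal C$ and form a sparse system. If $\sigma(\by)=0$, all of them vote for $l(\by)$. Let $\sigma(\by)\ne0$. There are pairs in which $t$ is a non-zero multiple of $\sigma(\by)$, and they all vote for $l(\by)+\varphi(\sigma(\by))$. For any other fixed $t$ the votes are spread equally over $\F_q$. In both cases $l(\by)+\varphi(\sigma(\by))$ is the only winner.
\end{IEEEproof}

Now we describe the walk checks. Take $M$ parity checks, called \emph{base checks}, and identify them with the vertices of a $D$-regular $\lambda$-expander. For every walk $c_1,\ldots,c_m$ and all $a_1,\ldots,a_m\in\F_q$ form the check $\sum_ia_ic_i$. Such combinations are a known way to raise the probability of detecting an error \cite{AKS,NN}. What we need is their influence on a single symbol.

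If $V$ is the set of unsatisfied base checks, then exactly $Z\cdot U(V)$ walk checks are unsatisfied, where
\begin{align*}
Z&=(q-1)(qD)^{m-1},\\
U(V)&=M\Pr[\text{a uniform walk meets }V].
\end{align*}
Put
\begin{align*}
\omega_c(V)&=U(V\cup\{c\})-U(V\setminus\{c\}),\\
\psi(s)&=m(1-s/M)^{m-1}.
\end{align*}
The quantity $\omega_c(V)$ is the effective weight of the base check $c$. It does not increase when $V$ grows. We show that for most $c$ it is close to $\psi(|V|)$, which falls steeply with $|V|$ when $m$ is large.

\begin{lemma}\label{lem:walk}
For any $m$, $\Delta$ and $\xi>0$ there is $\lambda>0$ such that for all large $M$ and every $V$ the following hold.
\begin{enumerate}
\item $\big|U(V)/M-1+(1-|V|/M)^m\big|\le\xi$.
\item All but at most $\xi|V|$ checks $c$ satisfy $|\omega_c(V')-\psi(|V|)|\le\xi$ for every $V'$ with $|V'\triangle V|\le\Delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
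Let $p=1-|V|/M$, let $\mathbf T$ be the normalized adjacency matrix, and let $\chi$ be the indicator of the complement of $V$. Let $\pi_i(c)$ be the probability that the next $i$ steps from $c$ avoid $V$. Then $\pi_0=1$ and $\pi_{i+1}=\mathbf T(\chi\pi_i)$. In the Euclidean norm $\|\mathbf T\chi-p\|\le\lambda\sqrt{|V|}$, so by induction
\[
\|\pi_i-p^i\|\le i\lambda\sqrt{|V|}.
\]
Since $M-U(V)=\sum_c\chi(c)\pi_{m-1}(c)$, the left side in the first claim is at most $m\lambda$.

Put $\tilde\omega=\sum_{i=1}^m\pi_{i-1}\pi_{m-i}$. Then $\|\tilde\omega-\psi(|V|)\|\le m^2\lambda\sqrt{|V|}$. So $\tilde\omega(c)$ is within $\xi/2$ of $\psi(|V|)$ for all but at most $4m^4\lambda^2|V|/\xi^2$ checks.

By reversibility, $\tilde\omega(c)/M$ is the expected number of $i$ such that $c_i=c$ and all other terms of the walk avoid $V$. Also, $\omega_c(V')/M$ is the expected value of the indicator that the walk contains $c$ and avoids $V'\setminus\{c\}$. These two random variables lie in $[0,m]$. They agree unless the walk has $c$ in one place and an element of $\{c\}\cup(V\triangle V')$ in another. The entries of $\mathbf T^i$, $i\ge1$, are at most $\lambda+1/M$. Therefore
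\[
|\tilde\omega(c)-\omega_c(V')|\le m^3(\Delta+1)(\lambda+1/M).
\]
Both claims follow for small $\lambda$ and large $M$.
\end{IEEEproof}

\begin{theorem}[From local to majority decoding]\label{th:transfer}
Let $0<\rho<\rho'<1$ and $0<\gamma<1$. There is $\eta\in(0,1)$ with the following property. Suppose that a sparse family of $n\times K$ matrices with $K/n=R_0$ has a $(\rho',\eta)$-local decoder. Then for all large $n$ in the family there are LDPC codes of length $N=K+n$ and dimension at least $(1-\gamma)K$ on which Algorithm~1 corrects every error vector with at most $\rho n$ errors in the last $n$ positions. It stops after $O(\log N)$ iterations.
\end{theorem}
\begin{IEEEproof}
Fix $\rho<\rho_1<\rho_2<\rho_3<\rho'$. Take $\bP$, $\ell$ and $\alpha\le1$ for the parameters $\gamma$ and $\epsilon=(\rho_1-\rho)/128$, and put $\eta=\alpha/4$. Let $\bG$ be a matrix of the family, $g$ its decoder, and $k\ge1$ a bound on the column weights of $\bG$. The code $\mathcal C$ has dimension at least $(1-\gamma)K$. The messages of Algorithm~1 depend only on the syndrome, so we assume that the zero word was sent. The current word is denoted by $(\bx,\by)$.

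\emph{Step 1: the base checks.} Choose an integer $A\ge2k$ with $2n/(A\ell)\le\eta K$. The base checks are the $n$ equations $\by=\bG\bx$ and $A$ copies of each row of $\bP$. Their number satisfies $n\le M\le(1+AR_0)n$. The number of unsatisfied ones is
\[
s=|\by-\bG\bx|+A|\bP\bx|.
\]
Let $\Omega$ be the set of words with $s\le\rho_3n$ and $|\bx|\le2\eta K$. By Lemma~\ref{lem:exp}, on $\Omega$ we have the stronger bound
\begin{equation}\label{eq:small}
|\bx|\le\frac{2s}{A\ell}\le\frac{2n}{A\ell}\le\eta K.
\end{equation}
We record three facts, valid for large $n$.

(a) If $|\by|\le\rho n$ and $s\le\rho_3n$, the word is in $\Omega$. Indeed, $|\bG\bx|\le2\lfloor\rho'n\rfloor$, so some vector is within $\rho'n$ of both $0$ and $\bG\bx$. Its image under $g$ is within $\eta K$ of both $0$ and $\bx$.

(b) If one symbol of a word in $\Omega$ is changed and the result has $s\le\rho_3n$, the result is in $\Omega$. This follows from (\ref{eq:small}).

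(c) If $X$ contains the support of $\bx$ and $j\notin X^*$, then $x_j=0$ gives a smaller $s$ than any other value of $x_j$. Indeed, more than half of the checks of $j$ in $\bP$ are satisfied by this value only. So the difference is at least $A-k\ge1$.

\emph{Step 2: the parity-check matrix.} Put $\zeta=(\rho_1-\rho)/(20A\ell R_0)$. Follow $g$ by parallel rounds in which each symbol takes the value proposed by more than half of its checks in $\bP$, if there is one. For a message in $\ker\bP$, a round turns an error set $X$ into a subset of $X^*$. By Lemma~\ref{lem:exp}, a constant number of rounds gives a map $f$ as in Lemma~\ref{lem:vote}. Take its voting checks, and let $\Phi$ be the number of unsatisfied ones. Let $\Delta$ bound the row and column weights of both the base system and the voting system. Then $0\le\Phi\le\Delta K$.

Put $p_i=1-\rho_in/M$ and $W=\lceil((p_2+p_3)/2)^{-m}\rceil$. The numbers $p_1-p_2$, $p_2-p_3$ and $p_3$ are bounded below by positive constants. So there is a constant $m$ for which
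\begin{gather}
W\psi(\rho_3n)\le\frac1{4\Delta},\qquad W\psi(\rho_2n)\ge\Delta+1,\label{eq:gate}\\
W(p_1^m-p_2^m)\ge\Delta R_0+1,\label{eq:trap}
\end{gather}
and then $W$ is bounded. Next choose a constant integer $J$, and after it a constant $\xi>0$, such that
\begin{gather}
\frac{2m^2\Delta K}{JM}\le\frac1{8W\Delta},\qquad\xi\le\frac1{8W\Delta},\label{eq:J}\\
2J\xi\Delta M\le\zeta K,\qquad\xi\Delta^2\le\frac1{4k+6}.\label{eq:xi}
\end{gather}
Take $\lambda$ from Lemma~\ref{lem:walk}. The matrix $\bH$ consists of $W$ copies of each walk check and $Z$ copies of each voting check. It is sparse. Its kernel is $\mathcal C$, since the base checks occur among the walk checks. We have
\[
|\bS|=ZE,\qquad E=W\,U(V)+\Phi.
\]

Call a position \emph{regular} for the current word if
\[
|\omega_c(V')-\psi(s)|\le1/(4W\Delta)
\]
for all base checks $c$ containing it and all $V'$ that differ from $V$ only in such checks. Compare two values of the symbol in a regular position, and mark the corresponding quantities by one and two primes. Changing the status of at most $\Delta$ base checks one at a time, we get
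\begin{equation}\label{eq:diff}
\big|(E'-E'')-W\psi(s)(s'-s'')-(\Phi'-\Phi'')\big|\le\tfrac14.
\end{equation}

\emph{Step 3: the first $K$ visits.} During these visits $\by$ does not change, so $|\by|\le\rho n$. We claim that afterwards $s\le\rho_1n$.

We first count the positions that are not regular when visited. Split $1,\ldots,K$ into $J$ segments of length at most $2K/J$. Let $V$ be the set of unsatisfied base checks at the start of a segment. Let $Y$ be the set of base checks that contain a position of the segment, so that $|Y|\le2\Delta K/J$. Every set $V'$ relevant to this segment lies between $V\setminus Y$ and $V\cup Y$. Hence
\[
\omega_c(V\cup Y)\le\omega_c(V')\le\omega_c(V\setminus Y).
\]
Apply Lemma~\ref{lem:walk} to these two sets. The derivative of $\psi$ is at most $m^2/M$ in absolute value. So, by (\ref{eq:J}), a position of the segment is regular when visited unless it lies in one of at most $2\xi M$ exceptional checks. By (\ref{eq:xi}), this excludes at most $\zeta K$ positions in all.

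Call a visit \emph{low} if $s\le\rho_3n$ just before it. Let $X$ be the union of the supports of $\bx$ just before the first and the last low visits, or the empty set if there are none. Each position is visited once, so $X$ contains the support of $\bx$ just before every low visit. By (a) and (\ref{eq:small}), $|X|\le4n/(A\ell)\le\alpha K/2$. Thus $|X^*|\le32\epsilon n/(A\ell)$.

Let $j\notin X^*$ be regular when visited and not exceptional in Lemma~\ref{lem:vote}. Compare in (\ref{eq:diff}) a non-zero value of $x_j$ (one prime) with zero (two primes). We have $\Phi'-\Phi''\ge1$. The term $W\psi(s)(s'-s'')$ is non-negative at a low visit, by (c). At any other visit it is at least $-1/4$, by (\ref{eq:gate}). So $E'>E''$, and $x_j=0$ after the visit.

Therefore, after $K$ visits, $|\bx|\le5\zeta K+32\epsilon n/(A\ell)$ and
\begin{align*}
s&\le\rho n+(k+A\ell)|\bx|\\
&\le\rho n+10A\ell\zeta K+64\epsilon n=\rho_1n.
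\end{align*}
By (a), the word is now in $\Omega$.

\emph{Step 4: the word stays in $\Omega$.} By Lemma~\ref{lem:walk}, the value of $E$ at a word with $s\ge\rho_2n$ exceeds its value at a word with $s\le\rho_1n$ by at least
\[
WM(p_1^m-p_2^m-2\xi)-\Delta K.
\]
This is positive by (\ref{eq:trap}) and (\ref{eq:J}). The algorithm never increases $E$. So from now on $s<\rho_2n$, and by (b) the word remains in $\Omega$.

\emph{Step 5: convergence.} Let $\be=(\bx,\by)\ne0$ be such a word, and let $t$ be the number of positions where replacing the symbol by zero reduces $s$. By (c) and Lemma~\ref{lem:exp}, $t\ge|\bx|/2$. The positions with $y_i\ne0$ and $(\bG\bx)_i=0$ give $t\ge|\by|-k|\bx|$. Hence $t\ge|\be|/(2k+3)$.

By Lemma~\ref{lem:walk}, at most $\Delta\xi s\le\xi\Delta^2|\be|$ positions are not regular. By (\ref{eq:xi}), at least $|\be|/(4k+6)$ of our $t$ positions are regular. By (\ref{eq:gate}) and (\ref{eq:diff}), correcting any one of them reduces $E$ by at least $(\Delta+1)-\Delta-1/4>0$.

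Consider an iteration that starts from $\be$. Each of these symbols is changed in it, unless a symbol that shares a row of $\bH$ with it is changed earlier. Since $\bH$ is sparse, the number of changes is at least a constant times $|\be|$, and hence at least a constant times $|\bS|$. Every change reduces $|\bS|$. So each iteration after the first reduces $|\bS|$ by a constant factor, and $\bS=0$ after $O(\log N)$ iterations. Then $s=0$, so $\bx=0$ by (\ref{eq:small}), and $\by=\bG\bx=0$.
\end{IEEEproof}

An iteration takes $O(N)$ operations. Combining the two theorems we get the main result.

\begin{theorem}[Decoding radius]\label{th:main}
Let $0<R<1/2$ and $0<\rho<(1-R)\delta_q/2$ satisfy
\[
\frac{R}{1-R}<R_L\!\left(\frac{\rho}{1-R}\right).
\]
Then there is an infinite family of LDPC codes over $\F_q$ of rate at least $R$, given by sparse matrices with redundant and repeated rows, on which Algorithm~1 corrects every error vector of weight at most $\rho N$ with complexity $O(N\log N)$.
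\end{theorem}
\begin{IEEEproof}
For fixed $\tau$ the expression defining $R_L$ is continuous in the radius. So there are $\rho'>\rho_0>\rho/(1-R)$ with $\rho'<\delta_q/2$ and $R_L(\rho')>R/(1-R)$. Take a rational $R_0>R/(1-R)$ so close to $R/(1-R)$ that $R_0<R_L(\rho')$ and $\rho_0/(1+R_0)\ge\rho$. Take $\gamma>0$ with $(1-\gamma)R_0/(1+R_0)\ge R$. Theorem~\ref{th:transfer}, applied to $\rho_0$, $\rho'$ and $\gamma$, gives $\eta$. Theorem~\ref{th:local} supplies a $(\rho',\eta)$-local decoder. The resulting codes have rate at least $R$ and correct $\rho_0n\ge\rho N$ errors.
\end{IEEEproof}

\begin{corollary}\label{cor:gv}
For every $q$ there is $R_q>0$ such that for $0<R<R_q$ the conclusion of Theorem~\ref{th:main} holds for every
\[
\rho<\frac{1-R}{2}\,\delta_{GV}\!\left(\frac{R}{1-R}\right).
\]
As $R\to0$, the right side is $\delta_{GV}(R)/2-O(R)$.
\end{corollary}
\begin{IEEEproof}
It suffices to show that $R_L(\rho)\ge1-h(2\rho)$ when $u=\delta_q-2\rho>0$ is small. Choose $\tau$ with
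\[
a_\tau=1+\log_q(1-2\rho)=\log_q(1+qu).
\]
The function of $\beta$ in the definition of $\Theta(a_\tau,\rho)$ is convex. Its derivative at $\beta=1$ is zero, because $h(x)-xh'(x)=-\log_q(1-x)$. So $\Theta(a_\tau,\rho)=1-h(2\rho)$, which is of order $u^2$. As $u\to0$ we have $\tau\to\delta_q$ and $\rho/\tau\to1/2$. So $a_\tau(1-\rho/\tau)$ is of order $u$ and is the larger of the two terms. The last claim follows from $\delta_{GV}(R)=\delta_q-c_q\sqrt R+O(R)$, where $c_q>0$ is a constant.
\end{IEEEproof}

\begin{corollary}
Consider all families of LDPC codes over $\F_q$ of positive rate, with redundant and repeated checks allowed. The supremum of the relative radius of Algorithm~1 over these families equals $(q-1)/(2q)$.
\end{corollary}
\begin{IEEEproof}
For the lower bound let $R\to0$ in Corollary~\ref{cor:gv}. By the Plotkin bound, codes of positive rate have asymptotic relative distance at most $\delta_q$, which gives the upper bound.
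\end{IEEEproof}

\begin{remark}
The proof uses that the symbols of $\bx$ are visited first. We make no claim for other orders, for the parallel algorithm, or for the multiple threshold algorithm of \cite{FZ15}. One consequence does not depend on the order: for these matrices, every non-zero error vector of weight at most $\rho N$ has a symbol whose replacement reduces the syndrome weight. Otherwise Algorithm~1 would stop at this vector.
\end{remark}

\section{Numerical results}

Bounding $h$ by its tangent at the point $1-q^{a-1}$ gives
\[
\Theta(a,\rho)\ge a-2\rho\log_q\frac{q-1}{q^{1-a}-1}.
\]
Table~\ref{tab} shows radii $\rho$, rounded down, that follow from this inequality and Theorem~\ref{th:main} with the listed $\tau$. The last column is the multiple threshold estimate $\rho^{(M)}$ of \cite{FZ15}. That estimate is for regular codes with column weights below $50$. Our weights are far larger, so the table compares asymptotic radii and not practical designs.

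\begin{table}[htbp]
\caption{Relative radius of majority decoding}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & $R$ & $\tau$ & $\rho$ & $\rho^{(M)}$ \cite{FZ15}\\
\hline
2 & 0.125 & 0.18 & 0.087 & --\\
2 & 0.25 & 0.09 & 0.027 & --\\
\hline
16 & 0.125 & 0.42 & 0.21 & 0.0065\\
16 & 0.25 & 0.25 & 0.074 & 0.0060\\
16 & 0.375 & 0.11 & 0.015 & 0.0054\\
\hline
64 & 0.125 & 0.48 & 0.25 & 0.0099\\
64 & 0.25 & 0.30 & 0.089 & 0.0083\\
64 & 0.375 & 0.14 & 0.018 & 0.0066\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

With a suitable sparse parity-check matrix that has redundant and repeated rows, the sequential majority algorithm corrects any fraction of errors below the Plotkin limit $(q-1)/(2q)$ at a positive rate. At low rates its radius is within $O(R)$ of half the GV distance. By Theorem~\ref{th:transfer}, better sparse encoders with local decoders would give a better majority decoding radius as well.

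Our codeword contains a copy of the message whose received values are not relied upon. This causes the factor $1-R$ and the restriction $R<1/2$. The best radius at a given rate remains open, and so does the best radius for matrices with independent rows.

\end{document}
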